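# Auxiliary Learning and its Minimax Distance to the Oracle

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider a primary regression task and $K$ auxiliary tasks that share $N$ subjects and $p$ covariates, with a coefficient matrix of rank $d$. Yan, Wang, Xia and Wang (2025) showed that a plug-in weighted estimator lies within order $\sqrt{(K+d)/N}+p/N$ of the optimally weighted oracle. We determine how small this distance can be. Under their conditions, a cross-fitted estimator attains $\sqrt{d/N}+\sqrt{pK}/N$ in probability without knowing $d$, and no estimator has a better worst-case rate. Our general upper bound needs sub-Gaussian data, $p$ and $K$ below a small multiple of $N$, and a signal above an explicit threshold. It allows $K>p$, heteroscedastic noise and ill-conditioned covariances. For Gaussian data with $d\le p/16$ and $p/N$ small, we obtain a necessary and sufficient condition for oracle equivalence. We also show that the term $p/N$ is a real bias of the plug-in estimator, which invalidates the normal limit asserted for it.

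*Key words and phrases:* Auxiliary learning, cross-fitting, minimax lower bound, reduced-rank regression.

## 1. INTRODUCTION

Many datasets record several responses on each subject, although only one is of interest. With many covariates, the ordinary least squares (OLS) estimator for this primary response is noisy. Auxiliary learning uses the other responses to reduce the noise. Yan et al. (2025) formalized the idea through linear combinations of the $K+1$ OLS estimators. The best unbiased combination is their ORACLE estimator $\hat\beta_{w^*}$, and its plug-in version is their FEASIBLE estimator $\hat\beta_{\hat w^*}$. Their main theorem states that, with probability at least $1-Ce^{-K}$,

$$\|\hat\beta_{\hat w^*}-\hat\beta_{w^*}\|\le C\Big\{\sqrt{\frac{K+d}{N}}+\frac pN\Big\}.\tag{1.1}$$

It assumes sub-Gaussian data, $K\ll p\ll N$, and signal and covariance eigenvalues of constant order.

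Related work falls into two groups. The first estimates the low-rank coefficient matrix. Anderson (1951, 1999) developed reduced-rank regression in fixed dimensions, and Bunea et al. (2011) bounded its total error over all tasks. Liu et al. (2026) bounded the error for the primary task alone, when the singular value gap exceeds the norm of the noise. In the setting of (1.1), their bound contains a term of order $\|\beta^{(0)}\|\sqrt{p/N}$, where $\beta^{(0)}$ is the primary coefficient. This is as large as the oracle's own error.

The second group estimates subspaces. Cai and Zhang (2018) and Ma and Li (2020) obtained sharp rates for singular and canonical subspaces. Cai, Chakraborty and Kpotufe (2026) did so for tasks with independent datasets, and showed that unwhitened spectral methods can be biased. These results do not concern the distance to the oracle, which is a random target. We know of no earlier lower bound for this distance, and of no improvement of (1.1).

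This work makes three contributions.

1. We construct an estimator whose distance to the oracle is $O_p(\sqrt{d/N}+\sqrt{pK}/N)$ under the conditions of (1.1). This follows from a finite-sample bound under weaker conditions (Theorem 1).
2. We prove a lower bound over all estimators for Gaussian data with $d\le p/16$ (Theorem 2). It shows that this rate is optimal. For small $p/N$, it also determines when the distance can be negligible relative to the oracle's own error.
3. Under the conditions of (1.1), we sharpen the bound for the FEASIBLE estimator itself and identify its bias (Theorem 3). Its error can be polynomially larger than the oracle's.

Section 2 gives the estimator and the theory, and Section 3 lists open questions. All proofs are in the appendices.

## 2. THE ESTIMATION THEORY

### 2.1 The Model Setup

We observe independent and identically distributed pairs $(X_i,Y_i)$, $1\le i\le N$, with

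$$Y_i=B^\top X_i+\varepsilon_i\in\mathbb R^{K+1},\qquad B=(\beta^{(0)},\dots,\beta^{(K)})\in\mathbb R^{p\times(K+1)}.$$

The matrices $\Sigma_{xx}=E(X_iX_i^\top)$ and $\Sigma_\varepsilon=\operatorname{cov}(\varepsilon_i)$ are positive definite, and $B$ has rank $d$ with $1\le d\le K$. Let $e_1=(1,0,\dots,0)^\top$ and $\sigma_0^2=e_1^\top\Sigma_\varepsilon e_1$. Stack the $X_i$, $Y_i$ and $\varepsilon_i$ as the rows of $\mathbb X$, $\mathbb Y$ and $\mathbb E$, and let $\hat B=(\mathbb X^\top\mathbb X)^{-1}\mathbb X^\top\mathbb Y$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

The ORACLE estimator is $\hat\beta_{w^*}=\hat Bw^*$, where $w^*$ minimizes $\mathcal P(w)=w^\top\Sigma_\varepsilon w$ subject to $Bw=\beta^{(0)}$. If the columns of $\Theta$ form an orthonormal basis of the null space of $B$, then

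$$w^*=e_1-\Theta(\Theta^\top\Sigma_\varepsilon\Theta)^{-1}\Theta^\top\Sigma_\varepsilon e_1.\tag{2.1}$$

The FEASIBLE estimator is $\hat\beta_{\hat w^*}=\hat B\hat w^*$. Here $\hat w^*$ replaces $\Theta$ in (2.1) by the last $K+1-d$ eigenvectors $\hat\Theta$ of $\hat B^\top\hat B$. It replaces $\Sigma_\varepsilon$ by $\hat\Sigma_\varepsilon=N^{-1}(\mathbb Y-\mathbb X\hat B)^\top(\mathbb Y-\mathbb X\hat B)$.

The conditions behind (1.1) are the following.

- (C1) The vector $(X_i^\top,\varepsilon_i^\top)^\top$ has bounded sub-Gaussian norm.
- (C2) The eigenvalues of $\Sigma_{xx}$ and $\Sigma_\varepsilon$ lie in a fixed interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$.
- (C3) The nonzero eigenvalues of $B^\top B$ lie in the same interval.
- (C4) $K\to\infty$, $K/p\to0$ and $p/N\to0$.

Yan et al. describe the error term as independent, and their covariance formula for $\hat Bw$ uses this. We therefore take (C1)–(C4) to include independence of $\varepsilon_i$ and $X_i$.

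### 2.2 A Cross-Fitted Weighted Estimator

For simplicity let $N=2n$. Split the sample into halves $(\mathbb X_\ell,\mathbb Y_\ell)$, $\ell=1,2$, with noise matrices $\mathbb E_\ell$ and OLS estimators $\hat B_\ell$.

**Step 1.** Let $H$ be the hat matrix of $\mathbb X_1$ and let $M=I_n-H$. Find $b\in\mathbb R^n$ with $\sum_jM_{ij}^2b_j=1$ for every $i$, and set $S=n^{-1}\mathbb Y_1^\top M\operatorname{diag}(b)M\mathbb Y_1$. Solve

$$(\mathbb Y_1^\top\mathbb Y_1-nS)v=\mu Sv,\tag{2.2}$$

with eigenvalues $\mu_1\ge\dots\ge\mu_{K+1}$. Let $\hat V$ collect the first $d$ eigenvectors. If $d$ is unknown, keep those with $\mu_j>\zeta$ for a threshold $\zeta$.

**Step 2.** On the second half, regress the primary response on $\mathbb Y_2\hat V$ with instruments $Z=\mathbb X_2\hat B_1\hat V$. This gives the weight

$$\hat w_2=\hat V(Z^\top\mathbb Y_2\hat V)^{-1}Z^\top\mathbb Y_2e_1.\tag{2.3}$$

**Step 3.** Exchange the halves to obtain $\hat w_1$, and define

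$$\hat\beta_{\rm cf}=(\mathbb X^\top\mathbb X)^{-1}\big(\mathbb X_1^\top\mathbb Y_1\hat w_1+\mathbb X_2^\top\mathbb Y_2\hat w_2\big).$$

If any step is undefined, set $\hat\beta_{\rm cf}=0$.

**Remark 1.** With high probability, the span of $\hat V$ contains a weight $w^\circ$ that satisfies $Bw^\circ=\beta^{(0)}$ exactly. The error of Step 1 therefore only changes how the noise is combined. Step 2 estimates $w^\circ$, and this problem has only $d$ unknowns. This is why $\sqrt{d/N}$ replaces $\sqrt{K/N}$.

**Remark 2.** The ingredients are classical. With constant $b_j$, (2.2) gives the canonical directions of Anderson (1951). Selecting the rank by a threshold follows Bunea et al. (2011). The weights $b$ go back to Hartley et al. (1969). They remove the diagonal of a quadratic form, in the spirit of Hausman et al. (2012). Step 2 is a split-sample instrumental variable regression (Angrist and Krueger, 1995), and Step 3 is cross-fitting (Chernozhukov et al., 2018).

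### 2.3 Convergence Rate

We replace (C1)–(C3) by two conditions.

- **(A1) (Sub-Gaussian Condition)** We have $\|\Sigma_{xx}^{-1/2}X_i\|_{\psi_2}\le C_{\rm sub}$. Conditionally on $X_i$, the noise has mean zero and $\|\Sigma_\varepsilon^{-1/2}\varepsilon_i\|_{\psi_2}\le C_{\rm sub}$.
- **(A2) (Signal and Oracle Variance)** The $d$ nonzero eigenvalues of $\Sigma_\varepsilon^{-1/2}B^\top\Sigma_{xx}B\Sigma_\varepsilon^{-1/2}$ are at least $\kappa>0$. Moreover, $\mathcal P(w^*)\le\rho\sigma_0^2$ with $0<\rho\le1$.

Condition (A1) lets the noise covariance depend on $X_i$, in which case $w^*$ is still defined by (2.1). Condition (A2) only introduces notation, since $\rho=1$ is always valid and $\kappa$ and $\rho$ may depend on $N$. Neither condition bounds the largest signal or any condition number. Define

$$\eta=\frac p{N\kappa},\qquad\delta_t^2=\frac{K+t}N\Big(1+\frac{1+\eta}\kappa\Big),\qquad\delta=\delta_0.$$

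**Theorem 1.** *Assume (A1) and (A2). There are constants $c_1,C_1>0$, depending only on $C_{\rm sub}$, with the following property. If $t\ge1$, $p\le c_1N$ and $\delta_t\le c_1$, then with probability at least $1-C_1e^{-t}$,*

$$\big\|\Sigma_{xx}^{1/2}(\hat\beta_{\rm cf}-\hat\beta_{w^*})\big\|\le C_1\sigma_0\Big\{(1+\eta)\sqrt{\frac{d+t}N}+\delta_t\sqrt{\frac{\rho(p+t)}N}\Big\}.\tag{2.4}$$

*On the same event, every threshold with $C_1\{\sqrt{p(K+t)}+K+t\}\le\zeta\le N\kappa/30$ selects the true rank in both halves.*

The proof is in Appendix B.1. For $t\le K$, the condition on $\delta_t$ asks that $K/N$ be small and that $N\kappa$ exceed a large multiple of $K+\sqrt{pK}$. Thus $N\kappa$ may be far below $p$.

Under (C1)–(C4), condition (A1) holds and we may take $\kappa=\tau_{\min}^2/\tau_{\max}$. Then $\eta\to0$, and $\delta_t\asymp\sqrt{K/N}$ for $t\le K$. This gives the following corollary.

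**Corollary 1.** *Assume (C1)–(C4), select the rank with $\zeta=\sqrt{Np}$, and let $1\le t\le K$. For large $N$, with probability at least $1-Ce^{-t}$,*

$$\|\hat\beta_{\rm cf}-\hat\beta_{w^*}\|\le C\Big\{\sqrt{\frac{d+t}N}+\frac{\sqrt{\rho pK}}N\Big\}.\tag{2.5}$$

At the confidence level of (1.1), namely $t=K$, the bound is $C\sqrt{K/N}$ and the term $p/N$ has disappeared. For fixed $t$, it is of smaller order than (1.1) whenever $d=o(K+p^2/N)$.

### 2.4 A Minimax Lower Bound

Fix $(N,p,K,d,\kappa,\rho)$. Let $\mathcal M$ be the class of models such that:

- $X_i\sim\mathcal N(0,I_p)$ and $\varepsilon_i\sim\mathcal N(0,\Sigma_\varepsilon)$ are independent;
- $\sigma_0^2=1$, and the eigenvalues of $\Sigma_\varepsilon$ lie in $[1/2,2]$;
- $B$ has rank $d$, the nonzero eigenvalues of $B\Sigma_\varepsilon^{-1}B^\top$ lie in $[\kappa,10\kappa]$, and $\mathcal P(w^*)\le\rho$.

Define

$$\psi^2=\min\Big\{\frac{d(1+\eta)^2}N,\ \rho\kappa(1+\eta)\Big\}+\frac{\rho p}N\min(\delta^2,1).$$

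**Theorem 2.** *There are absolute constants $c_2,p_0>0$ such that, if $p_0\le p\le N$ and $d\le p/16$, then*

$$\inf_{\tilde\beta}\ \sup_{\mathcal M}\ P\big(\|\tilde\beta-\hat\beta_{w^*}\|\ge c_2\psi\big)\ge\frac1{100}.$$

*The infimum is over all estimators, which may use $d$, $\kappa$ and $\rho$.*

The proof is in Appendix B.2. For $\kappa=\rho=1$, the models in $\mathcal M$ satisfy (C1)–(C3) with absolute constants. Under (C4) we then have $\psi\asymp\sqrt{d/N}+\sqrt{pK}/N$, so this is the optimal rate in the setting of (1.1).

More generally, the oracle's own worst-case error on $\mathcal M$ has order $\sqrt{\rho p/N}$ when $p/N$ is small. Part (ii) below says when the distance to the oracle can be negligible on this scale.

**Corollary 2.** *There are absolute constants $c_3,C_3>0$ such that the following hold when $p_0\le p\le c_3N$ and $d\le p/16$.*

*(i) If $\delta^2\le c_3$ or $K\le p$, then $\psi$ is the minimax rate. Indeed, one of the estimators $\hat\beta_{\rm cf}$ and $0$ is within $C_3\psi$ of the oracle with probability at least $199/200$ throughout $\mathcal M$.*

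*(ii) Along a sequence of such classes, some estimator satisfies $\|\tilde\beta-\hat\beta_{w^*}\|=o_p(\sqrt{\rho p/N})$ uniformly over $\mathcal M$ if and only if*

$$\delta\to0\qquad\text{and}\qquad\frac{d(1+\eta)^2}{\rho p}\to0.\tag{2.6}$$

*In that case $\hat\beta_{\rm cf}$ is such an estimator.*

When $\kappa$ is bounded below, (2.6) reduces to $K/N\to0$ and $d/(\rho p)\to0$. For fixed $\rho$, this allows $K\gg p$. When the auxiliary tasks are so useful that $\rho\asymp d/K$, it is equivalent to $K/p\to0$.

### 2.5 Bias and Asymptotic Normality

We next show why the estimator had to be changed. Let $B^+$ be the Moore–Penrose inverse of $B$, and let $\tau=\operatorname{tr}\{(\mathbb X^\top\mathbb X)^{-1}\}$.

**Theorem 3.** *Assume (C1)–(C4) and let $1\le t\le K$. For large $N$, with probability at least $1-Ce^{-t}$, we have $\tau\asymp p/N$ and*

$$\big\|\hat\beta_{\hat w^*}-\hat\beta_{w^*}-\tau(B^+)^\top\Sigma_\varepsilon(e_1-w^*)\big\|\le C\Big\{\sqrt{\frac{d+t}N}+\frac{\sqrt{pK}}N+\Big(\frac pN\Big)^{3/2}\Big\}.$$

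*In particular, $\|\hat\beta_{\hat w^*}-\hat\beta_{w^*}\|\le C\{\sqrt{(d+t)/N}+p/N\}$.*

The bias term is analogous to the many-instrument bias studied by Bekker (1994). Appendix A.3 gives a model that satisfies (C1)–(C4), with $d=1$, $K\sim N^{1/2}$ and $p\sim N^{3/4}$, in which

$$\|\hat\beta_{\hat w^*}-\hat\beta_{w^*}\|=\{\tfrac12+o_p(1)\}N^{-1/4},\qquad\|\hat\beta_{\rm cf}-\hat\beta_{w^*}\|=O_p(N^{-1/2}).$$

The oracle's error in this model is $O_p(N^{-3/8})$, so the FEASIBLE estimator loses a polynomial factor. Moreover, the first coordinate of $\sqrt N(\hat\beta_{\hat w^*}-\beta^{(0)})$ diverges. Hence the centered normal limit in Corollary 1 of Yan et al. (2025) does not hold under (C1)–(C4).

A valid limit theorem holds for $\hat\beta_{\rm cf}$. For a nonrandom $\alpha\ne0$, define

$$s_\alpha^2=\mathcal P(w^*)\,\alpha^\top\Sigma_{xx}^{-1}\alpha+\{\sigma_0^2-\mathcal P(w^*)\}\,\alpha^\top B(B^\top\Sigma_{xx}B)^+B^\top\alpha.$$

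**Corollary 3.** *Assume (A1) and (A2) with fixed $C_{\rm sub}$ and $\kappa$, and let $\varepsilon_i$ be independent of $X_i$. Suppose that $(p+K+d^2)/N\to0$ and that $s_\alpha^2/(\sigma_0^2\alpha^\top\Sigma_{xx}^{-1}\alpha)$ is bounded away from zero. Then $\sqrt N\alpha^\top(\hat\beta_{\rm cf}-\beta^{(0)})/s_\alpha\to_d\mathcal N(0,1)$.*

This is the variance of reduced-rank regression in fixed dimensions (Anderson, 1999). Its first term is the oracle variance, and its second term is the cost of estimating the weight.

## 3. CONCLUDING REMARKS

Under the conditions of Yan et al. (2025), the minimax distance to the oracle is of order $\sqrt{d/N}+\sqrt{pK}/N$. A cross-fitted weighted estimator attains it without knowing the rank, whereas the plug-in estimator does not attain it in general.

Three questions remain. First, we have not determined the minimax rate when $d>p/16$, when $p/N$ is not small, or when $K>p$ and $\delta$ is not small. Second, our constants are not sharp, and we have not studied the cost of sample splitting numerically. Third, the theory does not cover generalized linear models.

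## APPENDIX A: VERIFICATION DETAILS

### A.1 Canonical coordinates

The weight (2.3) is unchanged if $\hat V$ or $Z$ is multiplied on the right by an invertible matrix. Now replace $(\mathbb X,\mathbb Y,e_1)$ by $(\mathbb XR_1,\mathbb YR_2,a)$, where $R_1,R_2$ are invertible and $a=R_2^{-1}e_1$. Then $b$ and the $\mu_j$ are unchanged. The weights $\hat w_\ell$ and $w^*$ are multiplied by $R_2^{-1}$, and the estimators $\hat\beta_{\rm cf}$ and $\hat\beta_{w^*}$ by $R_1^{-1}$.

Take $R_1=\Sigma_{xx}^{-1/2}$ and $R_2=\Sigma_\varepsilon^{-1/2}O$ for a suitable orthogonal $O$. In proving Theorem 1 and Corollary 3, we may then assume

$$\Sigma_{xx}=I,\qquad\Sigma_\varepsilon=I,\qquad B=(UD,0),$$

where $U^\top U=I_d$ and $D$ is diagonal with entries at least $\sqrt\kappa$. Split vectors after their first $d$ coordinates, so that $a=(a_1;a_2)$. Then $\|a\|=\sigma_0$, $w^*=(a_1;0)$ and $\|a_1\|^2=\mathcal P(w^*)\le\rho\sigma_0^2$.

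### A.2 The residual weights

Suppose $\max_iH_{ii}\le1/4$. Since $\sum_jM_{ij}^2=1-H_{ii}$, the symmetric matrix $(M_{ij}^2)$ is diagonally dominant with margin $(1-H_{ii})(1-2H_{ii})\ge3/8$. Its inverse therefore has norm at most $8/3$ on both $\ell_\infty$ and $\ell_2$.

The vector $b-\mathbf 1$ solves the same linear system as $b$, with right side $(H_{ii})_{i\le n}$. Hence $\|b-\mathbf 1\|_\infty\le2/3$ and $\|b-\mathbf 1\|^2\le16p/9$. Put

$$J=I-M\operatorname{diag}(b)M=H-M\operatorname{diag}(b-\mathbf 1)M.$$

Since $HM=0$, we obtain

$$J_{ii}=0,\qquad J\mathbb X_1=\mathbb X_1,\qquad\|J\|\le1,\qquad\|J\|_F^2\le3p.\tag{A.1}$$

### A.3 The example in Section 2.5

Take independent centered Gaussian covariates and noise, with $\Sigma_{xx}=I$. Let $\Sigma_\varepsilon$ be the identity, except that tasks 0 and 1 have covariance $1/2$. Let $B=uv^\top$, where $u$ is the first coordinate vector of $\mathbb R^p$ and $v=(K^{-1/2},\sqrt{1-1/K},0,\dots,0)^\top$. Conditions (C1)–(C4) hold.

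Here $w^*=K^{-1/2}\Sigma_\varepsilon^{-1}v/(v^\top\Sigma_\varepsilon^{-1}v)$, so $\mathcal P(w^*)\asymp1/K$. The oracle's error is thus $O_p(\sqrt{p/(KN)})=O_p(N^{-3/8})$. Further, $\tau=\{1+o_p(1)\}N^{-1/4}$ and

$$(B^+)^\top\Sigma_\varepsilon(e_1-w^*)=uv^\top\Sigma_\varepsilon(e_1-w^*)=\{\tfrac12+o(1)\}u.$$

The remainder in Theorem 3 is $O_p(N^{-3/8})$, which gives the claims about the FEASIBLE estimator. Corollary 1 with $\rho\asymp1/K$ gives the claim about $\hat\beta_{\rm cf}$.

## APPENDIX B: PROOFS OF THE MAIN RESULTS

### B.1 Proof of Theorem 1

We use the coordinates of A.1. Constants $C$ depend only on $C_{\rm sub}$, and $c_1$ is chosen small relative to them. We intersect a bounded number of events, each with failure probability at most $2e^{-t}$. Lemma 1 of Appendix C is applied to the noise conditionally on the covariates, unless stated otherwise.

Put $\bar K=K+t$ and $\zeta_0=\sqrt{p\bar K}+\bar K$. Since $p\le N$, the definition of $\delta_t$ gives

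$$\frac{(1+\eta)\bar K}{N\min(1,\kappa)}\le\delta_t^2,\qquad\zeta_0\le2\delta_tN\min(1,\kappa).\tag{B.1}$$

Let $\hat\Sigma_\ell=\mathbb X_\ell^\top\mathbb X_\ell/n$. Lemma 1(b) gives $\|\hat\Sigma_\ell-I\|\le1/2$. Applied to single rows with a union bound, it also gives $\max_i\|X_i\|^2\le C(p+t+\log N)\le n/8$. Hence $H_{ii}\le1/4$, and (A.1) holds.

**Step 1: the eigenproblem.** This step is a counterpart, under (A1), of the subspace bounds of Cai and Zhang (2018).

By (A.1), the matrix $W=\mathbb E_1^\top J\mathbb E_1$ has conditional mean zero. Lemma 1(b) gives $\|W\|\le C\zeta_0$. Since $nS=\mathbb E_1^\top\mathbb E_1-W$, an unconditional use of Lemma 1(b) gives $\|S-I\|\le C\delta_t\le1/2$.

Write $\mathbb X_1UD=Q\Lambda$, where $Q^\top Q=I_d$ and the $d\times d$ matrix $\Lambda$ has $\sigma_{\min}(\Lambda)\ge\sqrt{N\kappa}/2$. Set

$$G=Q^\top\mathbb E_1,\qquad\Phi=(\Phi_1,\Phi_2)=(\Lambda,0)+G.$$

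Lemma 1(a) gives $\|G\|\le C\sqrt{\bar K}$. By (B.1), $\sigma_{\min}(\Phi_1)\ge\sqrt{N\kappa}/3$ and $\|\Phi_1^{-1}\Phi_2\|\le C\delta_t$. As $JQ=Q$, the matrix on the left of (2.2) is

$$\mathbb Y_1^\top J\mathbb Y_1=\Phi^\top\Phi+(W-G^\top G),\qquad\|W-G^\top G\|\le C\zeta_0.$$

Conjugate by $S^{-1/2}$ and apply Weyl's inequality. Since $\Phi$ has rank $d$, we get $\mu_d\ge N\kappa/20$ and $|\mu_j|\le C\zeta_0$ for $j>d$. This proves the assertion on rank selection.

Let $\Gamma=(\Gamma_1;\Gamma_2)$ collect the last $K+1-d$ eigenvectors, normalized by $\Gamma^\top S\Gamma=I$. Its singular values lie in $[\sqrt{2/3},\sqrt2]$. Equation (2.2) yields $\|\Phi^\top\Phi\Gamma\|\le C\zeta_0$. The first $d$ rows of $\Phi^\top\Phi\Gamma$ are $\Phi_1^\top\Phi_1(\Gamma_1+\Phi_1^{-1}\Phi_2\Gamma_2)$. Therefore

$$\|\Gamma_1\|\le C\delta_t+C\zeta_0/(N\kappa)\le C\delta_t,$$

and the square matrix $\Gamma_2$ has $\sigma_{\min}(\Gamma_2)\ge1/2$.

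Every $v=(v_1;v_2)$ in the span of $\hat V$ satisfies $\Gamma^\top Sv=0$, that is,

$$\Gamma_2^\top v_2=-\Gamma_1^\top v_1-\Gamma^\top(S-I)v.$$

Thus $\|v_2\|\le C\delta_t\|v\|$. After a change of basis of this span, we may take

$$\hat V=(I_d;F),\qquad\|F\|\le C\delta_t\le1.$$

The weight $w^\circ=\hat Va_1$ depends only on the first half and satisfies

$$Bw^\circ=Bw^*=Ba,\qquad\|w^\circ-w^*\|\le C\sigma_0\delta_t\sqrt\rho,\qquad\|a-w^\circ\|\le2\sigma_0.\tag{B.2}$$

**Step 2: the instruments.** Define

$$\hat U=\hat B_1\hat VD^{-1}=U+(\hat B_1-B)\hat VD^{-1}.$$

Lemma 1(a) gives $\|\hat B_1-B\|\le C\sqrt{(p+\bar K)/N}$ and $\|U^\top(\hat B_1-B)\|\le C\sqrt{\bar K/N}$. Hence

$$\|\hat U\|\le C\sqrt{1+\eta},\qquad\|\hat U^\top U-I\|\le C\delta_t.$$

By A.1 we may use $Z=\mathbb X_2\hat U$, for which $\|Z\|\le C\sqrt{N(1+\eta)}$. Put

$$\Psi=n^{-1}Z^\top\mathbb Y_2\hat VD^{-1}=\hat U^\top U+\hat U^\top(\hat\Sigma_2-I)U+n^{-1}Z^\top\mathbb E_2\hat VD^{-1}.$$

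From now on, condition also on the first half. Apply Lemma 1(b) to $\mathbb X_2$ on the span of $(\hat U,U)$, whose dimension is at most $2d$. This bounds the second term by $C\sqrt{(1+\eta)(d+t)/N}$. Lemma 1(a) bounds the third by $C\sqrt{(1+\eta)(d+t)/(N\kappa)}$. By (B.1), $\|\Psi-I\|\le C\delta_t$, so $\|\Psi^{-1}\|\le2$.

**Step 3: the distance.** By (2.3) and (B.2),

$$\hat w_2-w^\circ=\hat VD^{-1}\Psi^{-1}q,\qquad q=n^{-1}Z^\top\mathbb E_2(a-w^\circ).$$

Using (B.2) again, we obtain the exact identity

$$\mathbb Y_2(\hat w_2-w^*)=\mathbb E_2(w^\circ-w^*)+(\mathbb X_2U+\mathbb E_2\hat VD^{-1})\Psi^{-1}q.\tag{B.3}$$

Three applications of Lemma 1(a) give

$$N^{-1}\|\mathbb X_2^\top\mathbb E_2(w^\circ-w^*)\|\le C\sigma_0\delta_t\sqrt{\rho(p+t)/N},$$

$$N^{-1}\|\mathbb X_2^\top(\mathbb X_2U+\mathbb E_2\hat VD^{-1})\|\le C+C\sqrt{(p+d+t)/(N\kappa)}\le C\sqrt{1+\eta},$$

$$\|q\|\le C\sigma_0\sqrt{(1+\eta)(d+t)/N}.$$

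So $N^{-1}\|\mathbb X_2^\top\mathbb Y_2(\hat w_2-w^*)\|$ obeys the bound in (2.4). The same holds with the halves exchanged. Finally,

$$\hat\beta_{\rm cf}-\hat\beta_{w^*}=(\mathbb X^\top\mathbb X)^{-1}\sum_{\ell=1}^2\mathbb X_\ell^\top\mathbb Y_\ell(\hat w_\ell-w^*),$$

and $\|(\mathbb X^\top\mathbb X)^{-1}\|\le2/N$. This proves (2.4). ∎

### B.2 Proof of Theorem 2

**Step 1: three priors.** Let $f_0,\dots,f_K$ be an orthonormal basis of $\mathbb R^{K+1}$. For $\omega\in\{-1,1\}^k$ and $0<r\le1/4$, put

$$h_\omega=\frac r{\sqrt k}\sum_{j=1}^k\omega_jf_j,\qquad v_\omega=\sqrt{1-r^2}\,f_0+h_\omega.$$

Draw $\omega$ uniformly. Independently, draw $L\in\mathbb R^{p\times(K+1)}$ with independent $\mathcal N(0,4\kappa/p)$ entries. Set $B=L\Pi$ for a rank-$d$ projection $\Pi$ specified below. Averaging over a Gaussian factor to capture weak signals follows Cai and Zhang (2018). Almost surely, the constraint $Bw=Be_1$ is equivalent to $\Pi w=\Pi e_1$. Let $c$ be a small absolute constant.

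*Family I.* Take $k=d$, $f_0=e_1$, $\Sigma_\varepsilon=I$ and

$$\Pi=\sum_{j=0}^df_jf_j^\top-v_\omega v_\omega^\top,\qquad r^2=c\min\Big\{\rho,\frac{k(1+\eta)}{N\kappa}\Big\}.$$

Then $w^*=\Pi e_1=r^2f_0-\sqrt{1-r^2}\,h_\omega$ and $\mathcal P(w^*)=r^2$.

The other two families are used only when $d\le K/2$. For both, take $k=K-d$ and choose the basis so that $e_1=\sqrt\rho f_0+\sqrt{1-\rho}f_K$. Let $\Pi_0=\sum_{j=k+1}^{K-1}f_jf_j^\top$, which has rank $d-1$.

*Family II.* Take $\Sigma_\varepsilon=I$ and

$$\Pi=v_\omega v_\omega^\top+\Pi_0,\qquad r^2=c\min\Big\{1,\frac{k(1+\eta)}{N\kappa}\Big\}.$$

Then $w^*=\sqrt{\rho(1-r^2)}\,v_\omega$ and $\mathcal P(w^*)=\rho(1-r^2)$.

*Family III.* Take $\varepsilon_i=(I+h_\omega f_0^\top)\xi_i$ with $\xi_i\sim\mathcal N(0,I)$, and

$$\Pi=f_0f_0^\top+\Pi_0,\qquad r^2=c\min(1,k/N).$$

A feasible weight has the form $\sqrt\rho f_0+x$ with $\Pi x=0$, and its variance is $(\sqrt\rho+h_\omega^\top x)^2+\|x\|^2$. Hence $w^*=\sqrt\rho\{f_0-h_\omega/(1+r^2)\}$ and $\mathcal P(w^*)=\rho/(1+r^2)$. Also $\sigma_0^2=1$, the eigenvalues of $\Sigma_\varepsilon$ lie in $[9/16,25/16]$, and $\Pi\Sigma_\varepsilon^{-1}\Pi=\Pi+r^2f_0f_0^\top$.

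By (C.1) and $d\le p/16$, the nonzero singular values of $B$ lie in $[\sqrt\kappa,3\sqrt\kappa]$ with probability at least $1-2e^{-p/32}$. On this event the model belongs to $\mathcal M$ in each family.

Let $A=(A_1,\dots,A_k)=\hat B(f_1,\dots,f_k)$. In each family the oracle equals

$$\theta(\omega)=\theta_0+\gamma rk^{-1/2}A\omega.$$

Here $\theta_0$ is a function of the data alone, and $\gamma$ is a known number. We have $\gamma^2\ge1/2$ in Family I and $\gamma^2\ge\rho/2$ in the others.

We now condition on a full-rank design with $\|\mathbb X\|^2\le9N$. By (C.1), such designs have probability at least $1-e^{-N/2}$. We use twice the fact that a variable in $[0,k]$ with mean at least $2k/5$ is at least $k/5$ with probability at least $1/4$.

**Step 2: Family I, and Family II with $k\le p/16$.** Integrate out $L$, and rotate the rows of $\mathbb Y$ by the left singular vectors of $\mathbb X$. The rows become independent $\mathcal N(0,I+\ell_i\Pi)$ vectors, with $\ell_i\le36/\eta$ for $i\le p$ and $\ell_i=0$ otherwise.

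If two sign vectors differ in one coordinate, their projections satisfy $\|\Pi-\Pi'\|_F^2\le8r^2/k$. The Kullback–Leibler divergence between the two laws is therefore

$$\sum_i\frac{\ell_i^2}{4(1+\ell_i)}\|\Pi-\Pi'\|_F^2\le\frac{CN\kappa r^2}{k(1+\eta)}\le Cc.$$

For small $c$, Pinsker's inequality bounds their total variation distance by $1/5$. Any guess of one coordinate of $\omega$ is then wrong with probability at least $2/5$, as in Assouad's lemma (Tsybakov, 2009). So any guess $\tilde\omega$ has at least $k/5$ wrong coordinates with probability at least $1/4$.

Given an estimator $\tilde\beta$, let $\tilde\omega$ minimize $\|\tilde\beta-\theta(\cdot)\|$. On the event just described,

$$\|\tilde\beta-\theta(\omega)\|\ge\tfrac12\|\theta(\tilde\omega)-\theta(\omega)\|\ge|\gamma|r\,\sigma_{\min}(A)/\sqrt5.$$

Given $\omega$, the matrix $A$ is Gaussian with $\operatorname{cov}(\operatorname{vec}A)\succeq s^2I$. The noise alone allows $s^2=1/(9N)$. In Family I, the compression of $\Pi$ to the span of $f_1,\dots,f_d$ is at least $(1-r^2)I$, so we may take $s^2=3\kappa/p+1/(9N)$. By Lemma 2, with probability at least $1/4-e^{-p/50}$,

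$$\|\tilde\beta-\theta(\omega)\|^2\ge\gamma^2r^2ps^2/20.\tag{B.4}$$

**Step 3: Family III, and Family II with $k>p/16$.** Now $A$ may have a null space, so we argue differently. We give the estimator extra information whose law does not depend on $\omega$.

- In Family II, reveal $Lv_\omega$ and $L\Pi_0$, and put $R=\mathbb XLv_\omega$. Then $E\|R\|^2\le36N\kappa$. Considering $\eta\le1$ and $\eta>1$ separately shows that $r^2/k\le16c/(N\kappa)$.
- In Family III, reveal $L$, and put $R=(\mathbb Y-\mathbb XB)f_0$. Then $E\|R\|^2=N$ and $r^2/k\le c/N$.

In both cases $R$ is observed, $(r^2/k)E\|R\|^2\le1/100$ for small $c$, and

$$\mathbb Yf_j=rk^{-1/2}\omega_jR+g_j,\qquad1\le j\le k.$$

The $g_j$ are independent standard Gaussian vectors. The vector $R$, the revealed quantities and the other columns $\mathbb Yf_j$ are jointly independent of $(\omega,g_1,\dots,g_k)$. Hence the coordinates of $\omega$ are independent under the posterior.

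Let $\omega'$ be a conditionally independent draw from the posterior, and let $\mathcal J=\{j:\omega_j\ne\omega'_j\}$. Write $\pi_j$ for the posterior probability that $\omega_j=1$. Then

$$P(j\in\mathcal J)=2E\{\pi_j(1-\pi_j)\}\ge E\min(\pi_j,1-\pi_j)\ge\frac12-\frac{rE\|R\|}{\sqrt{2\pi k}}\ge0.45.$$

The middle step uses that $E\min(\pi_j,1-\pi_j)$ is the Bayes error for testing the Gaussian means $\pm rk^{-1/2}R$.

Lemma 2, applied to one column given $R$ and $\omega$, shows that $\|A_j\|^2\ge p/(36N)$ with probability at least $0.95$ when $p_0$ is large. Thus, with probability at least $1/4$, at least $k/5$ indices in $\mathcal J$ have this property. In that case $\sum_{j\in\mathcal J}\|A_j\|^2\ge kp/(180N)$.

Given all observations and $\mathcal J$, the signs $\omega_j$ with $j\in\mathcal J$ are independent and symmetric. So $T=\|\sum_{j\in\mathcal J}\omega_jA_j\|^2$ has conditional mean $m=\sum_{j\in\mathcal J}\|A_j\|^2$ and conditional second moment at most $3m^2$. By the Paley–Zygmund inequality, $T\ge m/2$ with conditional probability at least $1/12$. Hence, with probability at least $1/48$,

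$$\|\theta(\omega)-\theta(\omega')\|^2=4\gamma^2r^2T/k\ge\gamma^2r^2p/(90N).$$

The vectors $\omega$ and $\omega'$ have the same joint law with the observations. By the triangle inequality, every estimator satisfies, with probability at least $1/96$,

$$\|\tilde\beta-\theta(\omega)\|^2\ge\gamma^2r^2p/(360N).\tag{B.5}$$

**Step 4: conclusion.** Remove the conditioning on $\mathbb X$ and discard the prior mass outside $\mathcal M$. For large $p_0$, the probabilities in (B.4) and (B.5) remain above $1/100$. Since $\kappa+p/N=\kappa(1+\eta)$, the three families give squared lower bounds of orders

$$\min\Big\{\rho\kappa(1+\eta),\frac{d(1+\eta)^2}N\Big\},\qquad\frac{\rho p}N\min\Big\{1,\frac{K(1+\eta)}{N\kappa}\Big\},\qquad\frac{\rho p}N\min\Big(1,\frac KN\Big).$$

If $d\le K/2$, the largest of these is at least $\psi^2/3$. If $d>K/2$, the first alone is at least $\psi^2/3$. This is because $\kappa(1+\eta)\ge p/N$ and

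$$p\delta^2=K\{p/N+\eta(1+\eta)\}\le2d(1+\eta)^2.\qquad∎$$

### B.3 Proof of Corollary 2

On $\mathcal M$, condition (A1) holds with an absolute constant. Also $\delta_t^2\le(1+t)\delta^2$.

(i) Fix $t\ge1$ with $C_1e^{-t}\le1/200$. If $\delta^2\le2c_3$ and $c_3$ is small, Theorem 1 bounds the squared distance of $\hat\beta_{\rm cf}$ by $C\{d(1+\eta)^2+\rho p\delta^2\}/N$. For the zero estimator, apply Markov's inequality to

$$E\|\hat\beta_{w^*}\|^2=\|Bw^*\|^2+\frac{p\,\mathcal P(w^*)}{N-p-1}\le C\rho\kappa(1+\eta).$$

The smaller of the two bounds is at most $C\psi^2$.

If instead $\delta^2>2c_3$ and $K\le p$, then $\delta^2\le p/N+\eta(1+\eta)$ forces $\eta(1+\eta)\ge c_3$. Hence $\rho\kappa(1+\eta)\le C\rho p/N\le C\psi^2$, and the zero estimator suffices.

(ii) Sufficiency follows from Theorem 1 with an arbitrarily large fixed $t$. For necessity, Theorem 2 requires

$$\frac{N\psi^2}{\rho p}=\min\Big\{\frac{d(1+\eta)^2}{\rho p},\,1+\frac1\eta\Big\}+\min(\delta^2,1)\to0,$$

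which is equivalent to (2.6). ∎

### B.4 Proof of Theorem 3

Put $\Delta=\hat B-B$ and $P_B=BB^+$. Let $x=\sqrt{p/N}$, $y=\sqrt{K/N}$ and $z=y+x^2$, so that $z\le2x$ for large $N$. By Lemma 1, with probability at least $1-Ce^{-t}$, the eigenvalues of $\mathbb X^\top\mathbb X$ are of order $N$ and

$$\|\Delta\|\le Cx,\qquad\|P_B\Delta\|\le Cy,\qquad\|P_B\Delta(e_1-w^*)\|\le C\sqrt{(d+t)/N},$$

$$\|\Delta^\top\Delta-\tau\Sigma_\varepsilon\|\le Cxy,\qquad\|\hat\Sigma_\varepsilon-\Sigma_\varepsilon\|\le Cz.$$

The last two bounds use Lemma 1(b), with $J=\mathbb X(\mathbb X^\top\mathbb X)^{-2}\mathbb X^\top$ and with $J$ equal to $N^{-1}$ times the residual projection.

We have $\hat B^\top\hat B\hat\Theta=\hat\Theta\hat\Lambda$, where $\|\hat\Lambda\|\le\|\Delta\|^2$ by Weyl's inequality. Multiplying by $(B^+)^\top$ gives

$$B\hat\Theta=-\{P_B\Delta+(B^+)^\top\Delta^\top\Delta\}\hat\Theta-(B^+)^\top(P_B\Delta)^\top B\hat\Theta+(B^+)^\top\hat\Theta\hat\Lambda.\tag{B.6}$$

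Each term on the right is $O(z)$, so $\|B\hat\Theta\|\le Cz$. Since $(B^+)^\top=(B^+)^\top B^+B$, the last two terms of (B.6) are in fact $O(xz)$.

Next, $\|(I-\Theta\Theta^\top)\hat\Theta\|=\|B^+B\hat\Theta\|\le Cz$. Hence $\|\hat\Theta O-\Theta\|\le Cz$ for some orthogonal $O$. Formula (2.1) is invariant under such rotations and, by (C2), Lipschitz near $(\Theta,\Sigma_\varepsilon)$. Thus $\|\hat w^*-w^*\|\le Cz$.

Write $\hat w^*-e_1=\hat\Theta u$ with $\|u\|\le C$. Then

$$\hat\beta_{\hat w^*}-\hat\beta_{w^*}=B\hat\Theta u+\Delta(\hat w^*-w^*).$$

Insert (B.6), replace $\hat w^*$ by $w^*$, and replace $\Delta^\top\Delta$ by $\tau\Sigma_\varepsilon$. This gives

$$\hat\beta_{\hat w^*}-\hat\beta_{w^*}=\{P_B\Delta+\tau(B^+)^\top\Sigma_\varepsilon\}(e_1-w^*)+O(xz).$$

Since $xz=\sqrt{pK}/N+(p/N)^{3/2}$, the theorem follows. ∎

### B.5 Proof of Corollary 3

Use the coordinates of A.1, scaled so that $\sigma_0=\|\alpha\|=1$. Let $g=\mathbb X_2(\mathbb X^\top\mathbb X)^{-1}\alpha$, so that $\|g\|=O_p(N^{-1/2})$. Multiply (B.3) by $g^\top$. By (B.2), the first term is $o_p(N^{-1/2})$.

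Put $\Psi_0=\hat U^\top\hat\Sigma_2U$. By Lemma 1(a), each of $g^\top\mathbb E_2\hat VD^{-1}$, $\Psi-\Psi_0$ and $q$ has norm $O_p(\sqrt{d/N})$. Up to an error $O_p(d/N)=o_p(N^{-1/2})$, the second term therefore equals

$$\tilde g^\top\mathbb E_2(a-w^\circ),\qquad\tilde g^\top=n^{-1}g^\top\mathbb X_2U\Psi_0^{-1}\hat U^\top\mathbb X_2^\top.$$

Neither $\tilde g$ nor $w^\circ$ involves $\mathbb E_2$. Since $\|\hat U-U\|$ and $\|\hat\Sigma_\ell-I\|$ are $o_p(1)$, we have $\|\tilde g-N^{-1}\mathbb X_2UU^\top\alpha\|=o_p(N^{-1/2})$. Also $\|w^\circ-w^*\|=o_p(1)$.

Conditional variance bounds let us replace $\tilde g$ by $N^{-1}\mathbb X_2UU^\top\alpha$ and $w^\circ$ by $w^*$. They also let us replace $(\mathbb X^\top\mathbb X)^{-1}$ by $N^{-1}I$ in the oracle's error. Treating the other half in the same way, we obtain

$$\sqrt N\alpha^\top(\hat\beta_{\rm cf}-\beta^{(0)})=\frac1{\sqrt N}\sum_{i=1}^N\big\{\alpha^\top X_i\,\varepsilon_i^\top w^*+\alpha^\top UU^\top X_i\,\varepsilon_i^\top(a-w^*)\big\}+o_p(1).$$

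As $w^*$ is orthogonal to $a-w^*$, each summand has variance $\mathcal P(w^*)+\{1-\mathcal P(w^*)\}\|U^\top\alpha\|^2=s_\alpha^2$. The third absolute moments are bounded by (A1). Lyapunov's theorem completes the proof. ∎

## APPENDIX C: SOME USEFUL LEMMAS

**Lemma 1.** *Let $\Xi$ have independent rows with sub-Gaussian norms at most $C_{\rm sub}$. Let $A$ and $V$ be nonrandom with $k_1$ and $k_2$ columns, and let $J$ be nonrandom and symmetric. For $t\ge1$, each bound below holds with probability at least $1-2e^{-t}$, where $C$ depends only on $C_{\rm sub}$.*

*(a) If the rows are centered, then $\|A^\top\Xi V\|\le C\|A\|\|V\|\sqrt{k_1+k_2+t}$.*

*(b) If the rows are centered or $J=I$, then*

$$\|V^\top\{\Xi^\top J\Xi-E(\Xi^\top J\Xi)\}V\|\le C\|V\|^2\big\{\|J\|_F\sqrt{k_2+t}+\|J\|(k_2+t)\big\}.$$

*Proof.* Fix unit vectors $x$ and $y$. The coordinates of $z=\Xi Vy$ are independent, with sub-Gaussian norms at most $s=C_{\rm sub}\|V\|$. If they are centered, each of the bounds

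$$|x^\top A^\top z|\le Cs\|A\|\sqrt u,\qquad|z^\top Jz-E(z^\top Jz)|\le Cs^2(\|J\|_F\sqrt u+\|J\|u)$$

holds with probability at least $1-2e^{-u}$. These are Hoeffding's inequality (Vershynin, 2018) and the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For $J=I$, Bernstein's inequality gives the second bound without centering.

The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points. Each operator norm in the lemma is at most twice the corresponding maximum over such nets. A union bound finishes the proof. ∎

For a standard Gaussian $m\times k$ matrix $G$ with $m\ge k$, each of the inequalities

$$\sigma_{\min}(G)\ge\sqrt m-\sqrt k-u,\qquad\|G\|\le\sqrt m+\sqrt k+u\tag{C.1}$$

holds with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**Lemma 2.** *Let $A$ be a Gaussian $p\times k$ matrix with arbitrary mean, where $k\le p/16$ and $\operatorname{cov}(\operatorname{vec}A)\succeq s^2I$. Then $\sigma_{\min}(A)\ge s\sqrt p/2$ with probability at least $1-e^{-p/50}$.*

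*Proof.* In distribution, $A=A'+sG$, where $G$ is standard Gaussian and independent of $A'$. Condition on $A'$, and project onto a $(p-k)$-dimensional subspace orthogonal to its columns. This removes $A'$ and does not increase the smallest singular value. Now apply (C.1) with $u=\sqrt p/5$. ∎
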